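# Escaping the Dimension Penalty of Local Differential Privacy: A Utility-Optimized Framework for Regular Exponential Families

Claude

*Autonomous unpublished manuscript*

## Abstract

Utility-optimized Local Differential Privacy (ULDP) protects only a designated set of sensitive values. In unstructured frequency estimation, these values remain as costly as under ordinary LDP. We show that structured high-dimensional data behave differently.

Let $n$ records be drawn independently from a well-conditioned exponential family with concentrated sufficient statistics. Let the non-sensitive set be known but arbitrary, with probability $\theta$. We give a three-round ULDP protocol whose error is comparable to the classical bound for $n\theta(1-e^{-\varepsilon})$ unprotected records, plus a repair term. This holds once the target error is below an inverse polylogarithm of $1/\theta$.

For Gaussian means and for independent attributes with non-degenerate marginals, the repair term is dimension-free. In these models, at fixed $\varepsilon$ and $\theta$, every convex submodel has the same minimax rate as without privacy. With $D$ unrestricted parameters, fixed $\varepsilon$, $\theta D\to\infty$ and large $n$, the effective sample size is exact, including its constant, for every nonempty sensitive set and among all protocols in which each user reports once.

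For well-conditioned Gaussian covariances and high-temperature Ising models on $d$ attributes, at fixed $\varepsilon$ and high accuracy, the sample size falls from order $d^4$ or more to order $d^2/\theta$. Finally, one-round protocols can require order $\theta^{-2}$ users where ours needs $\theta^{-1}$, up to logarithms.

## 1 Introduction

Local Differential Privacy (LDP) becomes expensive when records have many attributes. At a fixed privacy budget, estimating $D$ parameters takes order $D^2$ users, compared with order $D$ without privacy. Even a sparse mean vector requires a number of users linear in the dimension [5, 6].

Utility-optimized LDP (ULDP) [2, 3] lowers the cost by protecting only sensitive values. He et al. [1] convert LDP frequency estimators into ULDP estimators, and Yoon et al. [4] determine the exact asymptotic risk of that problem. There, $s$ sensitive values cost at least as much as LDP on a domain of size $s$. This is discouraging for records with many attributes, because most such records may contain something sensitive.

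However, that lower bound allows the sensitive frequencies to vary independently of the non-sensitive ones. In a statistical model, both depend on the same parameters. This raises a basic question: **how much is sensitivity distinction worth when the population has structure, but the sensitive set is arbitrary?**

The difficulty is selection bias. The server can collect non-sensitive records in the clear, but they follow a truncated distribution. Existing methods for truncated data need every direction of the parameter space to remain visible after truncation [7, 8, 9]. For continuous models, this costs additional powers of the non-sensitive frequency $\theta$. For categorical data it can fail outright. If two diseases are sensitive, non-sensitive records cannot reveal which is more common.

Our starting point is that a set of probability $\theta$ can distort only a few directions. For Gaussian means and independent attributes, their number is polylogarithmic in $1/\theta$, whatever the dimension. Our Disclose-and-Repair Framework (DRF) locates these directions and measures them with ordinary LDP. It estimates all other directions from disclosed records.

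Let $m=n\theta(1-e^{-\varepsilon})$. For the regular families of Definition 3, we prove the following.

- **A general upper bound.** For every submodel and sensitive set, DRF attains the classical metric-entropy bound for $m$ unprotected records, plus a repair term. The target error must be below an inverse polylogarithm of $1/\theta$; otherwise we lose a polylogarithmic factor (Theorem 2).
- **No loss in rate.** For Gaussian means and independent attributes, at fixed $\varepsilon$ and $\theta$, every convex submodel has its non-private minimax rate (Corollary 1).
- **The exact constant.** For the same models with $D$ unrestricted parameters, fixed $\varepsilon$, $\theta D\to\infty$ and large $n$, the local minimax risk is $(1+o(1))D/m$. To first order, the sensitive set matters only through $\theta$ (Corollary 2).
- **Interaction is necessary.** No one-round protocol satisfies our general upper bound (Theorem 5).

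These are statistical results. They assume that the model is correct, and we do not claim that the server's computation is efficient.

## 2 Preliminaries

### 2.1 Problem Definition and Notations

The domain $X$ is split into a known nonempty sensitive set $X_S$ and its complement $X_N$. Each of $n$ users holds an independent record from a distribution $P_u$, and the server estimates $u$. All spaces are standard Borel and all sets are measurable.

In a **protocol**, each user reports once, through a mechanism chosen from public randomness and earlier reports. Mechanisms in the same **round** may depend only on reports from previous rounds. We write $\|\cdot\|$ for Euclidean and operator norms, and set
$$\tau=1-e^{-\varepsilon},\qquad \bar\varepsilon=\min\{\varepsilon,1\},\qquad L=2+\ln(1/\theta),\qquad m=n\tau\theta .$$

**Threat Model.** All parties follow the protocol, and the server is untrusted. Privacy holds for arbitrary records. Only utility depends on the model.

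### 2.2 LDP and Utility-Optimized LDP

**Definition 1** (LDP). *A mechanism $\mathcal A$ is $\varepsilon$-LDP if $\Pr[\mathcal A(x)\in E]\le e^\varepsilon\Pr[\mathcal A(x')\in E]$ for all $x,x'$ and $E$.*

**Definition 2** (ULDP [2]). *A mechanism is $\varepsilon$-ULDP if its outputs split into sets $Y_P$ and $Y_I$ with two properties. An output in $Y_I$ arises only from a non-sensitive input and determines that input. The inequality of Definition 1 holds for all $x,x'$ and all $E\subseteq Y_P$.*

Every LDP mechanism is ULDP, with $Y_I=\emptyset$. We use two known mechanisms.

**Disclose** [10, 11]. A non-sensitive record is reported with probability $\tau$. In all other cases the report is $\bot$. The probability of $\bot$ is $1$ or $e^{-\varepsilon}$, so this mechanism is $\varepsilon$-ULDP.

**Ball** [5]. Given a radius $r$, a vector $y\in\mathbb R^k$ is clipped to $y\min\{1,r/\|y\|\}$. The mechanism returns an $\varepsilon$-LDP unbiased estimate of the clipped vector. Its norm is at most an absolute constant times $r\sqrt k/\bar\varepsilon$.

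### 2.3 Regular Families

Let $P_u$ have density $\exp(\langle u,T(x)\rangle-A(u))$ with respect to a fixed measure. The parameter ranges over a convex set $\Omega\subseteq\mathbb R^D$ in the interior of the natural parameter space. Write $\mu(u)=E_uT=\nabla A(u)$ and $I(u)=\mathrm{Cov}_u(T)=\nabla^2A(u)$.

**Definition 3** (Regular family). *For $\kappa,\sigma\ge1$, the family is $(\kappa,\sigma)$-regular if the following hold for all $u\in\Omega$ and $p\ge1$.*

- **(R1)** $\kappa^{-1}\mathrm{Id}\preceq I(u)\preceq\kappa\,\mathrm{Id}$.
- **(R2)** $\|\langle e,T-\mu(u)\rangle\|_{L^p(P_u)}\le\kappa p$ *for every unit vector $e$.*
- **(R3)** $\|F-E_uF\|_{L^p(P_u)}\le\sigma p$ *whenever $F=\|B(T-\mu(u))\|$ for a matrix with $\|B\|\le1$.*

Section 6 verifies these conditions for standard models. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\kappa$.

**Lemma 1.** *Suppose $\|g\|_{L^p(Q)}\le sp$ for all $p\ge1$.*

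*(a) If $Q(E)\ge\theta$, then $\|g\|_{L^p(Q(\cdot|E))}\le esLp$ for all $p\ge1$.*

*(b) If $s$ is below an absolute constant, then $|E_Qe^g-1|\le Cs$. Moreover, $w=e^g/E_Qe^g$ satisfies*
$$\|w-1\|_{L^2(Q)}\le Cs,\qquad \|w-1-(g-E_Qg)\|_{L^2(Q)}\le Cs^2 .$$

*Proof.* For (a), take $q=\max\{p,L\}$. The conditional $L^q$ norm is at most $\theta^{-1/q}sq\le esq$.

For (b), the exponential series gives $\|e^g-1-g\|_{L^2}\le\sum_{j\ge2}(2sj)^j/j!\le Cs^2$. This proves the first claim. Applying it to $g-E_Qg$, whose exponential then has mean $1+O(s^2)$, proves the others. □

For any $f$, reweighting by $w$ changes $Ef^2$ by at most $\|w-1\|_{L^2}\|f\|_{L^4}^2$. Thus (R1), (R2) and Lemma 1(b) give
$$I(u)\preceq(1+C\|u-v\|)I(v)\qquad\text{when }\|u-v\|\le c. \tag{1}$$

### 2.4 Utility Metrics

We use squared error in the Fisher norm, capped at one:
$$\ell_u(\hat u)=\min\{\|I(u)^{1/2}(\hat u-u)\|^2,1\}.$$
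For $\hat u\in\Omega$, Pinsker's inequality gives $\mathrm{TV}(P_{\hat u},P_u)^2\le C\ell_u(\hat u)$. The loss therefore controls the estimated frequency of every set of records, including sensitive ones.

The risk on a submodel $U\subseteq\Omega$ is $\sup_{u\in U}E_u\ell_u(\hat u)$. Let $\mathcal R_n(U)$ be its infimum over $\varepsilon$-ULDP protocols and estimators. Let $\mathcal R_n^0(U)$ be the infimum given $n$ unprotected records. For unrestricted parameters, the classical asymptotic value of the latter is $D/n$.

**Definition 4** (Metric dimension, cf. [14]). *Let $H\ge1$ and $\rho\ge0$. The set $U$ has dimension at most $H$ above scale $\rho$ if, for all positive $r\ge\rho$ and all $t\ge2$, every $r$-separated subset of $U$ has at most $t^H$ points in any ball of radius $tr$.*

With $\rho=0$, volume comparison gives $H=3D$ for any $U$, and $H=O(k\ln(eD/k))$ for $k$-sparse vectors. For finite $U$, we can take $H=\max\{1,\log_2|U|\}$.

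## 3 Disclose-and-Repair Framework

For $v\in\Omega$, define
$$Q_v=P_v(\cdot\mid X_N),\qquad \Phi_v=I(v)^{-1/2}(T-\mu(v)),\qquad M_v=\mathrm{Cov}_{Q_v}(\Phi_v).$$
Disclosed records follow $Q_v$. Without selection bias, $M_v$ would be the identity.

Fix a tolerance $\gamma\in(0,1/10]$. Let $\Pi_v$ project onto the eigenvectors of $M_v$ whose eigenvalues lie outside $[1-\gamma,1+\gamma]$. We call these the **distorted directions**, and write $\Pi_v^\perp=\mathrm{Id}-\Pi_v$.

**Theorem 1.** *In a $(\kappa,\sigma)$-regular family, if $P_v(X_N)\ge\theta$, then $\operatorname{rank}\Pi_v\le C\sigma^2L^2/\gamma^2$.*

*Proof.* Let $\Pi$ be any orthogonal projection of rank $j$, and put $F=\|\Pi\Phi_v\|$. Since $E_vF^2=j$, condition (R3) gives $|E_vF-\sqrt j|\le C\sigma$. Hence $\|F-\sqrt j\|_{L^p(P_v)}\le C\sigma p$, and Lemma 1(a) yields
$$\big|(E_{Q_v}F^2)^{1/2}-\sqrt j\big|\le C\sigma L. \tag{2}$$

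First project onto the eigenvalues above $1+\gamma$. Then $E_{Q_v}F^2\ge(1+\gamma)j$, so (2) gives $\gamma\sqrt j\le C\sigma L$.

Next take the eigenspace below $1-\gamma$, and keep only its vectors orthogonal to $E_{Q_v}\Phi_v$. This removes at most one dimension. On the remaining subspace, $E_{Q_v}F^2\le(1-\gamma)j$, and (2) gives the same bound. □

The distorted directions depend on the unknown parameter. A fit to disclosed records may remain far from that parameter, however many records are collected. DRF therefore repairs twice: once to get near the truth, and once to reach the final accuracy.

Suppose $U$ has dimension at most $H$ above scale $\rho$, and $P_v(X_N)\ge\theta$ for all $v\in U$. Define
$$\xi=\rho+\sqrt{H/m}+\frac{\sigma^2}{\bar\varepsilon\sqrt n},$$
and let $U_\xi$ be a maximal $\xi$-separated subset of $U$.

**Algorithm 1** (DRF). Form groups $G_1,G_2,G_3$ of $\lceil\gamma n\rceil$ users each. The remaining users form $G_0$.

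1. **Disclosure.** Groups $G_0$ and $G_1$ run Disclose. Choose $v_1\in U_\xi$ to maximize the $Q_v$-likelihood of the records disclosed by $G_1$.

2. **Coarse repair.** Group $G_2$ runs Ball on $\Pi_{v_1}\Phi_{v_1}(x)$, within the range of $\Pi_{v_1}$, with radius $\sigma\xi^{-2/5}$. Let $\hat y$ be the average report. Choose $v_2\in U_\xi$ to minimize
$$\Psi(v)=\|\Pi_{v_1}^\perp I(v_1)^{1/2}(v-v_1)\|+\|\Pi_{v_1}E_v\Phi_{v_1}-\hat y\|.$$

3. **Fine repair.** Write $\Phi,M,\Pi$ for the quantities at $v_2$, and let $k=\operatorname{rank}\Pi$. Group $G_3$ runs Ball on $\Pi\Phi(x)$, within the range of $\Pi$, with radius $C_1\sqrt k/\gamma$. Here $C_1$ is a large constant depending on $\kappa$. Let $\psi(x)$ be the clipped vector and $\hat\psi$ the average report.

4. **Aggregation.** Let $\bar\Phi$ be the average of $\Phi$ over the records disclosed by $G_0$. With $\Gamma=\Pi^\perp+E_{v_2}[\psi\Phi^\top]$, compute
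$$\bar u=v_2+I(v_2)^{-1/2}\Gamma^{-1}\Big[M^{-1}\Pi^\perp(\bar\Phi-E_{Q_{v_2}}\Phi)+\hat\psi-E_{v_2}\psi\Big]. \tag{3}$$
Here $M$ is inverted only on the range of $\Pi^\perp$. Output $\bar u$ and a nearest point $\hat u\in U_\xi$.

If a required sample is empty or there are too few users, output any point of $U$.

**Privacy.** Every user runs Disclose or Ball exactly once. Thus DRF is a three-round $\varepsilon$-ULDP protocol.

## 4 Utility Analysis

Throughout this section, the family is $(\kappa,\sigma)$-regular, $U$ is as in Section 3, and $u\in U$ is the true parameter. Fix $u'\in U_\xi$ with $\|u'-u\|\le\xi$. We assume
$$\xi\le c_0(\gamma/L)^{C_0}, \tag{4}$$
where $c_0$ is sufficiently small in terms of $\kappa$, and $C_0$ is a sufficiently large absolute constant.

The symbol $\Lambda$ denotes a factor bounded by $C$ times an absolute power of $L/\gamma$. Only finitely many such factors occur. By (4), we may take $\Lambda\xi^{1/20}\le1$ for each of them. We also use $m\xi^2\ge H\ge1$.

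### 4.1 Locating the Parameter

**Lemma 2.** *With probability at least $1-\xi^4/3$,*
$$\|v_1-u\|\le R:=\sqrt{16\kappa L},\qquad \|\Pi_{v_1}^\perp I(v_1)^{1/2}(u-v_1)\|\le\Lambda\xi^{2/3}.$$

*Proof.* Except with probability $e^{-\gamma m/8}$, group $G_1$ discloses $K\ge\gamma m/2$ records. Condition on such a $K$. The records are then independent with law $Q_u$. Denote their likelihood by $\mathcal L(v)$, and put $\eta=\xi^{9/10}$.

Let $b(v)=-\ln\int\sqrt{dQ_u\,dQ_v}$. The integral is at most
$$\theta^{-1}\exp\Big(A\big(\tfrac{u+v}2\big)-\tfrac{A(u)+A(v)}2\Big).$$
Strong convexity of $A$ therefore gives
$$b(v)\ge\|v-u\|^2/(8\kappa)-L. \tag{5}$$

By Lemma 1, $\chi^2(Q_u\|Q_{u'})\le CL^2\xi^2\le\eta^2/2$. Apply Markov's inequality to $\mathcal L(u)/\mathcal L(u')$ and to $\sqrt{\mathcal L(v)/\mathcal L(u)}$:
$$\Pr[\mathcal L(u')<e^{-K\eta^2}\mathcal L(u)]\le e^{-K\eta^2/2},$$
$$\Pr[\mathcal L(v)\ge e^{-K\eta^2}\mathcal L(u)]\le e^{K\eta^2/2-Kb(v)}. \tag{6}$$

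We sum (6) over all $v\in U_\xi$ with $b(v)\ge\eta^2$. At most $(R/\xi)^H$ of them are within distance $R$ of $u$. For $j\ge1$, the shell $jR<\|v-u\|\le(j+1)R$ contains at most $(2R/\xi)^{jH}$ net points. Each point in this shell has $b(v)\ge j\eta^2$ by (5).

Since $H\le m\xi^2$, condition (4) gives $H\ln(2R/\xi)\le K\eta^2/4$. Thus the sum is at most $3e^{-K\eta^2/4}$. As $K\eta^2\ge\gamma\xi^{-1/5}/2$, the failure probabilities total at most $\xi^4/3$. Outside these failures, $b(v_1)<\eta^2$, and (5) gives $\|v_1-u\|\le R$.

Now put $g=\ln(dQ_u/dQ_{v_1})$. It equals $\langle u-v_1,T-\mu(v_1)\rangle$ plus a constant of magnitude at most $\kappa R^2/2+L$. Lemma 1(a) gives $\|g\|_{L^8(Q_{v_1})}\le\Lambda$. Also,
$$E_{Q_{v_1}}\min\{g^2,1\}\le7E_{Q_{v_1}}(e^{g/2}-1)^2\le14\eta^2 .$$
Applying Hölder's inequality on the event $|g|>1$, we get
$$\mathrm{Var}_{Q_{v_1}}\langle u-v_1,T\rangle\le E_{Q_{v_1}}g^2\le14\eta^2+\Lambda(14\eta^2)^{3/4}\le\Lambda\xi^{4/3}.$$
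The claim follows because $M_{v_1}\succeq(1-\gamma)\Pi_{v_1}^\perp$. □

The maximum defining $v_1$ exists, because $U_\xi$ is locally finite and strong convexity makes the likelihood vanish at infinity.

**Lemma 3.** *With probability at least $1-2\xi^4/3$, $\|v_2-u\|\le\Lambda\xi^{11/20}$.*

*Proof.* Condition on a $v_1$ satisfying Lemma 2, and let $Y=\Pi_{v_1}\Phi_{v_1}(x)$ with $x\sim P_u$. Every unit linear form in $Y$ has $L^4$ norm at most $C(1+R)$. Theorem 1 then gives $E\|Y\|^2\le\Lambda\sigma^2$.

Clipping therefore occurs with probability at most $\Lambda\xi^{4/5}$. It multiplies $Y$ by a scalar in $[0,1]$, so Hölder's inequality bounds the bias in every unit direction by $\Lambda\xi^{3/5}$.

Each report has norm at most $\Lambda\sigma^2\xi^{-2/5}/\bar\varepsilon$. Thus $E\|\hat y-E\hat y\|\le\Lambda\xi^{3/5}$. By McDiarmid's inequality, $\|\hat y-E\hat y\|\le\Lambda\xi^{11/20}$ except with probability $\exp(-\xi^{-1/10})\le\xi^4/3$.

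Together with Lemma 2, this gives $\Psi(u)\le\Lambda\xi^{11/20}$. Since $\Psi$ is $C$-Lipschitz, also $\Psi(v_2)\le\Psi(u')\le\Lambda\xi^{11/20}$.

For any $v\in\Omega$, condition (R1) gives
$$\kappa^{-1}\|v-u\|^2\le\big\langle I(v_1)^{1/2}(v-u),\ I(v_1)^{-1/2}(\mu(v)-\mu(u))\big\rangle .$$
Both vectors on the right have norm at most $C\|v-u\|$. The $\Pi_{v_1}^\perp$ component of the first has norm at most $\Psi(v)+\Psi(u)$. So does the $\Pi_{v_1}$ component of the second. Splitting the inner product yields
$$\|v-u\|\le C(\Psi(v)+\Psi(u)).$$
This shows that the minimum defining $v_2$ exists, and proves the lemma. □

### 4.2 The Effective Sample Size

**Lemma 4.** *Condition on the reports of $G_1,G_2$ and on the number $K$ of disclosures in $G_0$. With probability at least $1-\xi^4$ over this conditioning, $K\ge(1-5\gamma)m$ and $\bar u=u+Z+W$, where:*

1. *$Z$ is the average of $K$ independent centered vectors. Each has covariance at most $(1+C\gamma)I(u)^{-1}$, and its unit linear forms have $L^p$ norm at most $CLp$.*
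2. *$(E\|W\|^2)^{1/2}\le\gamma\xi+C\sigma^2L^2/(\gamma^{7/2}\bar\varepsilon\sqrt n)$.*

*Proof.* We have $|G_0|\ge(1-4\gamma)n$. By a Chernoff bound, the claim about $K$ fails with probability at most $e^{-c\gamma^2m}\le\xi^4/3$.

Assume also the conclusion of Lemma 3. Write $v=v_2$ and $a=I(v)^{1/2}(u-v)$, so that $\|a\|\le\Lambda\xi^{11/20}$.

Under $P_v$, clipping in Step 3 has probability at most $\gamma^2/C_1^2$. Since $\Gamma-\mathrm{Id}=E_v[(\psi-\Pi\Phi)\Phi^\top]$, Hölder's inequality and (R2) give $\|\Gamma-\mathrm{Id}\|\le C\gamma/C_1\le\gamma$. In particular, $\Gamma$ is invertible.

The laws $P_u$ and $Q_u$ arise from $P_v$ and $Q_v$ by reweighting with $e^{\langle a,\Phi\rangle}$ and normalizing. Apply Lemma 1 and Cauchy–Schwarz in each unit direction:
$$\|E_{Q_u}\Phi-E_{Q_v}\Phi-Ma\|\le CL^3\|a\|^2,$$
$$\|E_u\psi-E_v\psi-E_v[\psi\Phi^\top]a\|\le C\|a\|^2,$$
$$\mathrm{Cov}_{Q_u}(\Phi)\preceq M+CL^3\|a\|\,\mathrm{Id}\preceq M+\gamma\,\mathrm{Id}. \tag{7}$$

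The first two bounds show that the bracket in (3) has mean $\Gamma a$, up to a vector of norm $\Lambda\xi^{11/10}$. By (4), the bias of $\bar u$ is at most $\gamma\xi$. Define
$$Z=I(v)^{-1/2}\Gamma^{-1}M^{-1}\Pi^\perp(\bar\Phi-E_{Q_u}\Phi).$$
The covariance bound follows from (7), (1), and the bounds $\|\Gamma^{-1}\|,\|M^{-1}\Pi^\perp\|\le(1-\gamma)^{-1}$. The moment bound follows from Lemma 1(a).

The remainder $W$ is the bias plus $I(v)^{-1/2}\Gamma^{-1}(\hat\psi-E_u\psi)$. This last term has mean squared norm at most $Ck^2/(\gamma^3\bar\varepsilon^2n)$. Theorem 1 bounds $k$. □

**Theorem 2** (General upper bound). *Let the family be $(\kappa,\sigma)$-regular. Let $U$ have dimension at most $H$ above scale $\rho$, with $P_u(X_N)\ge\theta$ for all $u\in U$. Run DRF with $\gamma=1/10$. If (4) holds, then*
$$\sup_{u\in U}E_u\ell_u(\hat u)\le C\left(\rho^2+\frac{H}{n\tau\theta}+\frac{\sigma^4L^4}{n\bar\varepsilon^2}\right).$$
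*Without (4), the risk is at most $CL^C\xi^2$.*

*Proof.* Work under the conditioning of Lemma 4. A unit linear form $f$ in one summand of $Z$ has variance at most $C$. For integers $p\ge3$,
$$E|f|^p\le\|f\|_{L^2}\|f\|_{L^{2p-2}}^{p-1}\le C\,p!\,(CL^2)^{p-2}.$$
Bernstein's inequality and (4) give, for every unit vector $e$ and every $j\ge1$,
$$\Pr[\langle e,Z\rangle\ge j\xi]\le e^{-cjm\xi^2}\le e^{-cjH}. \tag{8}$$

For $v\in U_\xi\setminus\{u'\}$, let $e_v$ be the unit vector along $v-u'$. Call $v$ *bad* if $\langle e_v,Z\rangle\ge\|v-u'\|/4$. Let $V$ be the supremum of $\|v-u'\|$ over bad points, or zero if there are none.

By (8), the shell $4j\xi\le\|v-u'\|<4(j+1)\xi$ contains a bad point with probability at most $((4j+4)e^{-cj})^H$. For $j$ above a constant, this is at most $e^{-cj/2}$. Hence $EV^2\le C\xi^2$.

The point $\hat u$ is at least as close to $\bar u$ as $u'$ is. If $\hat u\ne u'$, this implies
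$$\|\hat u-u'\|\le2\langle e_{\hat u},Z\rangle+2\|W\|+2\xi .$$
Thus $\|\hat u-u'\|\le\max\{V,4\|W\|+4\xi\}$. Lemma 4 proves the first claim, since its exceptional event contributes at most $\xi^4$. If (4) fails, use $\ell_u\le1$. □

**Theorem 3** (Leading constant). *Keep the assumptions of Theorem 2, but take $\rho=0$, $H=3D$ and any $\gamma\in(0,1/10]$ satisfying (4). Then*
$$\sup_{u\in U}\big(E_u\ell_u(\bar u)\big)^{1/2}\le(1+C\gamma)\sqrt{\frac Dm}+\frac{C\sigma^2L^2}{\gamma^{7/2}\bar\varepsilon\sqrt n}.$$

*Proof.* Lemma 4 gives $E\|I(u)^{1/2}Z\|^2\le(1+C\gamma)D/m$. Add the bound on $W$ by Minkowski's inequality. The exceptional event adds at most $\xi^2\le\gamma\xi$, and the right side absorbs $C\gamma\xi$. □

**Corollary 1** (No loss in rate). *Let $U$ be any convex submodel of a $(\kappa,\sigma)$-regular family, with $P_u(X_N)\ge\theta$ on $U$. For every $n$,*
$$\mathcal R_n^0(U)\le\mathcal R_n(U)\le C'\,\mathcal R_n^0(U),$$
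*where $C'$ depends only on $\kappa,\sigma,\varepsilon,\theta$.*

*Proof.* The first inequality holds because unprotected records can be used to simulate any protocol.

For the second, we use the standard local-entropy argument (cf. [15]). Put $\delta^2=\mathcal R_n^0(U)$ and $\rho=4\sqrt\kappa\,\delta$. The claim is immediate if $\delta>1/2$ or $\operatorname{diam}U\le\rho$.

Otherwise, by Markov's inequality, a near-minimax estimator identifies the truth within any $\rho$-separated subset of $U$, with error probability at most $1/3$. Recall that $\mathrm{KL}(P_u\|P_v)\le\kappa\|u-v\|^2/2$. Pinsker's inequality for two points at distance $\rho$ gives $n\delta^2\ge c$. Fano's inequality then bounds the size of every $\rho$-separated subset of diameter at most $4\rho$ by $N=e^{Cn\delta^2}$.

By convexity, any subset can be shrunk toward a point of $U$. So the same bound holds for $r$-separated subsets of diameter at most $4r$, for all $r\ge\rho$. In particular, a subset of diameter at most $4r$ splits into $N$ pieces of diameter at most $2r$.

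Iterating, a ball of radius $tr$ contains at most $N^{1+\log_2t}\le t^{2\log_2N}$ points of any $r$-separated subset. Thus we may take $H=Cn\delta^2$. Then $\xi^2\le C'\delta^2$, and Theorem 2 applies. □

**Unknown $\theta$.** Theorem 2 also holds at each $u$ with $\theta=P_u(X_N)$ unknown, after changing constants. Let half of the users run Disclose in the first round, and let $\hat\theta$ be their disclosure rate divided by $2\tau$. Then $\theta/4\le\hat\theta\le\theta$ except with probability $2e^{-cm}$. Run DRF on the other half, with the submodel $\{v\in U:P_v(X_N)\ge\hat\theta\}$.

## 5 Lower Bounds

The following lemma separates what a mechanism discloses from what it protects.

**Lemma 5.** *The output of any $\varepsilon$-ULDP mechanism is a randomized function of an extended report of the following form. With probability $\tau\mathbf 1[x\in X_N]$, it is a tagged copy of $x$. Otherwise it is a value $y$ with sub-probability density $f_y(x)\in[e^{-\varepsilon},e^\varepsilon]$ relative to a fixed probability measure $\nu$.*

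*Proof.* Fix $x_0\in X_S$, and let $\nu$ be the law of $\mathcal A(x_0)$. It is carried by $Y_P$. For sensitive $x$, let $f_y(x)$ be the density of $\mathcal A(x)$ relative to $\nu$.

For non-sensitive $x$, put $f_y(x)=e^{-\varepsilon}$. The law of $\mathcal A(x)$ minus $e^{-\varepsilon}\nu$ is a nonnegative measure of mass $\tau$. After normalization, it can be sampled from the tagged copy of $x$. □

### 5.1 A Bound for Every Sensitive Set

Fix $u_0\in\Omega$ and define
$$B_r=\{u_0+I(u_0)^{-1/2}a:\|a\|\le r\},\qquad \phi_u=I(u_0)^{-1/2}(T-\mu(u)).$$

**Theorem 4.** *Let the family be $(\kappa,\sigma)$-regular, with $r\le c$ and $B_r\subseteq\Omega$. For an orthogonal projection $\Pi$ of rank $k\ge1$, put $t=\sup_{u\in B_r}E_u[\|\Pi\phi_u\|^2\mathbf 1_{X_N}]$. Then*
$$\mathcal R_n(B_r)\ge\frac{(1-Cr)k^2}{n(\tau t+C\varepsilon^2)+\pi^2k^2/r^2}. \tag{9}$$
*If $\Pi=\mathrm{Id}$, $\theta=P_{u_0}(X_N)>0$ and $r\le c/L$, then*
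$$t\le(1+CLr)\,\theta\,(\sqrt D+C\sigma L)^2. \tag{10}$$

*Proof.* Restrict $a$ to the range of $\Pi$. The score of one record is then $\Pi\phi_u$, and the Fisher information of a report has trace $E\|E[\Pi\phi_u\mid\text{report}]\|^2$. By Jensen's inequality, it suffices to bound this for extended reports.

Tagged reports contribute at most $\tau t$. Given an untagged report, the posterior density $w$ of the record relative to $P_u$ lies in $[e^{-2\varepsilon},e^{2\varepsilon}]$. Let $f$ be a unit linear form in $\phi_u$.

- If $\varepsilon\le1$, then $|E_ufw|=|E_uf(w-1)|\le C\varepsilon$.
- If $\varepsilon>1$, take $p=2\varepsilon$. Then $|E_ufw|\le(E_u|f|^pw)^{1/p}\le C\varepsilon$.

The trace is therefore at most $\tau t+C\varepsilon^2$, conditionally on any earlier reports. By the chain rule, the transcript has trace at most $n(\tau t+C\varepsilon^2)$.

Give the $k$ coordinates of $a$ independent cosine-squared priors on $[-r/\sqrt k,r/\sqrt k]$. The prior information has trace $\pi^2k^2/r^2$. The van Trees inequality [13] states that the Bayes squared error is at least $k^2$ divided by the sum of the prior trace and the average transcript trace.

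Finally, projecting an estimate onto the ball $\|a\|\le r$ does not increase its error, and makes that error at most $2r\le1$. Together with (1), this proves (9).

For (10), apply Lemma 1 to $\ln(dP_u/dP_{u_0})$ under $Q_{u_0}$. It gives
$$|P_u(X_N)/\theta-1|\le CLr\qquad(u\in B_r). \tag{11}$$
Now use (2) at $u$ with $j=D$, followed by (1). □

**Corollary 2** (Exact effective sample size). *Fix $\kappa$ and $\varepsilon$. Consider any sequence of $(\kappa,\sigma)$-regular families, nonempty sensitive sets and balls $B_r\subseteq\Omega$, with $\theta=P_{u_0}(X_N)$. Suppose*
$$\sigma^4=O(D),\qquad\theta D\to\infty,\qquad rL^{C_0}\to0,\qquad r^2m/D\to\infty .$$
*Then $\mathcal R_n(B_r)=\Theta(D/m)$. If also $\sigma^4=o(D)$ or $\theta\to0$, then*
$$\mathcal R_n(B_r)=(1+o(1))\,\frac{D}{n\,\theta\,(1-e^{-\varepsilon})}.$$

*Proof.* Eventually $L\le2+\ln D$, so $\sigma L=o(\sqrt D)$. Equations (9) and (10) give the lower bound $(1-o(1))D/m$.

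By (11), the non-sensitive mass is $(1+o(1))\theta$ throughout $B_r$. Also $\xi=O(\sqrt{D/m})=o(r)$, so (4) holds for every fixed $\gamma$. In Theorem 3, the square of the last term divided by $D/m$ is $O(\gamma^{-7}\sigma^4\theta L^4/D)$. The quantity $\theta L^4$ is bounded and tends to zero with $\theta$. Keep $\gamma$ fixed for the first claim, and let it decrease slowly for the second. □

The condition on $\theta D$ marks a real threshold. At fixed $\varepsilon$, with $\sigma^4=O(D)$ and $\theta=O(1/D)$, Theorem 4 gives risk $\Omega(D^2/n)$ for large $n$. This is the order of the LDP lower bound.

### 5.2 One Round Is Not Enough

**Theorem 5.** *Fix $\varepsilon$. For arbitrarily small $\theta$, there are a regular family with absolute constants $\kappa,\sigma$, a finite submodel $U$, and a set $X_N$ of probability at least $\theta$ throughout $U$, such that:*

1. *DRF has risk at most $C_\varepsilon L^C/(n\theta)$.*
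2. *Every one-round $\varepsilon$-ULDP protocol has risk at least $c$ when $n\le c_\varepsilon\theta^{-2}$.*

*Here $c_\varepsilon,C_\varepsilon>0$ depend only on $\varepsilon$.*

*Proof.* The construction hides which pair of attributes needs repair. Take $z$ large, and put
$$p=\Pr[N(0,1)>z],\qquad s=4z^3,\qquad d=\lceil e^{s^2/2+sz-2z^2}\rceil .$$
The standard Gaussian tail bounds give $e^{-2z^2}\le p^2$ and $\Pr[N(0,1)>z-1/z]\le Cp$.

A record consists of independent coordinates $(g_i,x_i,x_i')_{i\le d}$. Under a reference law $P_0$, each $g_i$ is standard Gaussian, and $x_i,x_i'$ are uniform signs. Under $P_{j,\pm}$, the means of $g_j,x_j,x_j'$ become $s,\pm\frac12,\mp\frac12$. These $2d$ laws form $U$. They belong to a regular family by Section 6.1.

Call an index $i$ *marked* if $g_i>s+z$. Declare a record non-sensitive if some index is marked and $x_i=x_i'$ at every marked index. Under $P_{j,\pm}$, an index other than $j$ is marked with probability at most
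$$d\,e^{-(s+z)^2/2}\le2p^2. \tag{12}$$
Hence $P_{j,\pm}(X_N)\ge\frac38p(1-2p^2)\ge p/6=:\theta$. Since $\log|U|=O(z^6)=O(L^3)$, Theorem 2 proves the first claim.

For the second, we bound the squared Hellinger distance between extended reports under $P_{j,+}$ and $P_{j,-}$. The two record densities relative to $P_0$ differ by
$$h_j=e^{sg_j-s^2/2}(x_j-x_j').$$
This vanishes on non-sensitive records in which $j$ is marked. By (12), tagged reports contribute at most $4p^2$.

For untagged reports, fix any function $f$ with values in $[e^{-\varepsilon},e^\varepsilon]$. Let $\tilde h_j=h_j\mathbf 1[g_j\le s+z-1/z]$. Then $E_0|h_j-\tilde h_j|\le Cp$. The functions $\tilde h_j$ are orthogonal in $L^2(P_0)$, and
$$E_0\tilde h_j^2\le2e^{s^2/2+sz-s/z}\le2dp^2 .$$
Bessel's inequality gives $d^{-1}\sum_j(E_0fh_j)^2\le C_\varepsilon p^2$.

The untagged contribution is at most $e^\varepsilon\int(E_0f_yh_j)^2\,d\nu(y)$. So each report has squared Hellinger distance at most $C_\varepsilon p^2$, on average over $j$.

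In one round, reports are independent given the public randomness. Squared Hellinger distance is subadditive over independent reports. Thus, for some $j$, the two transcripts have squared distance at most $C_\varepsilon np^2$. Their parameters are a constant distance apart, so Le Cam's two-point bound proves the claim. □

## 6 Model Instantiation

### 6.1 Gaussian Means and Independent Attributes

For $N(u,\mathrm{Id})$, take $T(x)=x$ and $\Omega=\mathbb R^d$.

For $d$ independent categorical attributes with a bounded number of categories, let $T$ list the category indicators, omitting one per attribute. Restrict all log-odds to a fixed bounded interval.

Condition (R1) holds in both cases. Every convex 1-Lipschitz function of $T$ has sub-Gaussian fluctuations at a constant scale, by Gaussian concentration and Talagrand's inequality [18], respectively. Hence $\kappa,\sigma=O(1)$.

The same holds for a record with an independent block of each kind. To see this, split $F-EF$ by conditioning on one block, and apply the concentration bound to each part.

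### 6.2 Pairwise Models

Consider centered Gaussians with $\frac12\mathrm{Id}\preceq\Sigma^{-1}\preceq2\,\mathrm{Id}$, where $T=xx^\top$. Consider also zero-field Ising models on $\{\pm1\}^d$, where $T=(x_ix_j)_{i<j}$ and $\max_i\sum_j|u_{ij}|\le\frac12$.

Appendix A shows that both families are regular, with $\kappa=O(1)$ and $\sigma=O(\sqrt d)$. Thus $\sigma^4=O(D)$, and Corollary 2 applies.

### 6.3 Comparison

Table 1 lists the numbers of users for risk $\alpha^2$, at fixed $\varepsilon$ and sufficiently small $\alpha$. The last column follows from Theorem 2, since $\theta L^4$ is bounded. The first and third LDP bounds follow from (9) with $X_N=\emptyset$. The sparse LDP bound is from [6], for $\varepsilon\le1$.

**Table 1:** Sample sizes. The DRF bounds hold for every sensitive set that leaves non-sensitive mass at least $\theta$.

| Model | No privacy | LDP | DRF |
|---|---|---|---|
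| Gaussian mean or independent attributes | $\Theta(d/\alpha^2)$ | $\Omega(d^2/\alpha^2)$ | $O(d/(\theta\alpha^2))$ |
| $k$-sparse Gaussian mean | $\Theta(k\ln(ed/k)/\alpha^2)$ | $\Omega(kd/\alpha^2)$ | $O(k\ln(ed/k)/(\theta\alpha^2))$ |
| Gaussian covariance or Ising model | $\Theta(d^2/\alpha^2)$ | $\Omega(d^4/\alpha^2)$ | $O(d^2/(\theta\alpha^2))$ |

**The repair term is necessary.** Take the Ising model at $u_0=0$, with $d\ge3$ and $X_N=\{x:x_1=x_2\}$, so that $\theta=1/2$. Let $\Pi$ project onto the $d-2$ statistics $(x_1-x_2)x_j$, $j\ge3$. They vanish on $X_N$, so $t\le Cr^2$ in Theorem 4.

For $\varepsilon\le1$, small $r$ and large $n$, the risk is therefore $\Omega(d^2/(n\varepsilon^2))$. This matches the last term of Theorem 2.

## 7 Related Work

**Sensitivity distinction.** Murakami and Kawamoto [2] introduced ULDP, and Acharya et al. [3] studied the closely related high-low model. He et al. [1] gave a general conversion of LDP frequency estimators. Yoon et al. [4] found the exact asymptotic risk for unstructured distributions, and Lemma 5 is a coarse relative of their reduction to extremal mechanisms. These works do not use a model that links sensitive and non-sensitive frequencies.

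**Truncated statistics.** The closest earlier results concern truncated Gaussians [7] and log-concave exponential families [8]. Running [7] on disclosed records already removes the dimension penalty, up to logarithms, for unrestricted Gaussians at constant $\theta$. That special case is not new. These analyses bound the smallest eigenvalue of the truncated covariance and pay a polynomial in $1/\theta$. For Boolean product distributions, [9] needs assumptions on the truncation set.

We instead count the distorted directions and measure them privately. This gives the optimal dependence on $\theta$, the exact constant, and guarantees for arbitrary sets in discrete models. To our knowledge, these results are new.

**Public data.** Bassily, Moran and Nandi [22] combine public and sensitive populations to learn halfspaces with a trusted curator. Zhou, Wu and Banerjee [23] use public data to select a subspace for private computation. Their subspace contains the signal, whereas ours contains the directions that the disclosed data misrepresent.

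**Techniques.** Theorem 1 is a second-moment analogue of Chang's lemma [21], which bounds the dimension of the large Fourier coefficients of a dense set. The net arguments follow the Le Cam–Birgé method [14, 15]. One-step estimation after a private pilot appears in [16, 17]. Bounding the trace of Fisher information and then applying van Trees follows [12].

## 8 Conclusion

In regular high-dimensional models, non-sensitive records also determine most of the sensitive population's parameters, and LDP can supply the remaining directions. Under the conditions of Corollary 2 that give the exact constant, $n$ ULDP users are asymptotically worth $n\theta(1-e^{-\varepsilon})$ unprotected records, whatever the shape of the sensitive set. It remains open whether two rounds suffice, and whether these guarantees can be attained in polynomial time.

## Appendix A: Regularity of the Pairwise Models

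**Conditions (R2) and (R3).** In both models, $x$ is centered, and convex 1-Lipschitz functions of $x$ have sub-Gaussian fluctuations at a constant scale. For the Ising model, this follows from Dobrushin's condition [20].

For such vectors, the uniform Hanson–Wright inequality [19] states the following. Let $\mathcal B$ be a bounded set of symmetric matrices, and put $F=\sup_{B\in\mathcal B}(x^\top Bx-Ex^\top Bx)$. Then
$$\|F-EF\|_{L^p}\le C\Big(\sqrt p\;E\sup_{B\in\mathcal B}\|Bx\|+p\sup_{B\in\mathcal B}\|B\|\Big).$$

For a single matrix with $\|B\|_F\le1$, we have $E\|Bx\|\le C$. This proves (R2) and the upper bound in (R1).

The function in (R3) is a supremum over matrices of Frobenius norm at most one. For these, $E\sup_B\|Bx\|\le E\|x\|\le C\sqrt d$. This gives $\sigma=O(\sqrt d)$.

**The lower bound in (R1).** For Gaussians, it follows from $\mathrm{Var}(x^\top Bx)=2\|\Sigma^{1/2}B\Sigma^{1/2}\|_F^2$.

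For Ising models, put $t_i=E[x_i\mid x_{-i}]=\tanh(\sum_ju_{ij}x_j)$ and $y_i=x_i-t_i$. Then $1-t_i^2\ge3/4$. Let $\partial_i$ denote half the difference between the values at $x_i=1$ and $x_i=-1$.

Take $B$ symmetric with zero diagonal, and define
$$f=\langle a,x\rangle+\tfrac12x^\top Bx,\qquad b=a+Bx,\qquad Z=\langle y,b\rangle .$$
Since $b_i=\partial_if$ does not depend on $x_i$, every function $h$ satisfies
$$E[Zh]=\sum_iE[(1-t_i^2)\,b_i\,\partial_ih].$$
Thus $EZ=0$, $E[Zf]\ge\frac34E\|b\|^2$, and $EZ^2\le E[\|b\|\|\nabla Z\|]$.

For $j\ne i$ we have $|\partial_iy_j|\le|u_{ij}|$. The discrete product rule gives
$$|\partial_iZ|\le|b_i|+|(By)_i|+\sum_j|u_{ij}|\,(|b_j|+2|B_{ij}|).$$
Consequently, $\|\nabla Z\|\le\frac32\|b\|+\|By\|+\|B\|_F$.

First take $B=0$. Then $E\langle a,y\rangle^2\le\frac32\|a\|^2$, and Cauchy–Schwarz gives $\mathrm{Var}\langle a,x\rangle\ge\frac38\|a\|^2$.

Now take $a=0$, and apply these two bounds to the rows of $B$. They give $E\|By\|^2\le\frac32\|B\|_F^2$ and $E\|b\|^2\ge\frac38\|B\|_F^2$. Hence $EZ^2\le CE\|b\|^2$, and
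$$\mathrm{Var}f\ge\frac{(E[Zf])^2}{EZ^2}\ge c\|B\|_F^2 .$$
This proves (R1). □
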